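# Optimal Approximation of Generalized Gini Functions: A Poisson Threshold for the Multiagent Knapsack Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the knapsack problem with $n$ agents and additive utilities, when solutions are evaluated by a generalized Gini function known only to a Decision Maker. The weights of such a function are generated by a convex function $T$. We attach to $T$ an explicit ratio $\rho(T)$: the worst-case fraction of welfare that remains when a utility distribution is multiplied by an independent Poisson variable of mean 1. For every fixed $\varepsilon>0$, we give a deterministic polynomial-time procedure that asks for $O(\log n)$ comparisons of artificial utility vectors. If the answers are correct, it returns a knapsack worth at least $\rho(T)-\varepsilon$ times the optimum. For every fixed $T$, with $n$ part of the input, achieving $\rho(T)+\varepsilon$ is NP-hard, and $\Omega(\log n)$ queries are needed in the worst case when $T$ is unknown. For the classical Gini welfare the threshold is $0.4762\ldots$ The same Poisson formula gives the threshold of every Lorenz-monotone welfare function satisfying a continuity condition, with a randomized quasi-polynomial algorithm.

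## 1 Introduction

Committee elections and participatory budgeting both require choosing, under a budget, items that many agents will share. Maximizing total utility may leave part of the population with nothing. A standard remedy is to maximize a *generalized Gini social evaluation function* (GSF)

$$f_\alpha(x)=\sum_{i=1}^n\alpha_ix_{(i)},$$

where $x_{(1)}\le\dots\le x_{(n)}$ are the sorted utilities and $\alpha_1\ge\dots\ge\alpha_n\ge0$ (Weymark 1981). The weights express how a Decision Maker (DM) trades efficiency for equality, and they usually have to be elicited.

Bourdache and Perny (2019) proposed procedures that elicit these weights while solving the multiagent knapsack problem (MKP). They measure two costs, computation time and number of queries. Their procedures rely on branch and bound or integer programming and have no polynomial time bound. Their query bound, which concerns an additive error, is linear in $n$. This leaves a basic question: *how much of the DM's optimal welfare can be secured in polynomial time, and with how many queries?* We know of no earlier constant-factor guarantee, even for the classical Gini welfare with known weights.

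This paper answers the question. Describe the weights by a convex function $T$, where $T(s)$ is the total weight of the best-off fraction $s$ of the agents. Let $P$ be a Poisson variable of mean 1, put $\pi_k=\Pr[P\ge k]$, and define

$$\rho(T)=\inf_{s\in(0,1]:\,T(s)>0}\ \frac{\sum_{k\ge1}T(s\pi_k)}{T(s)}.\tag{1}$$

We prove the following for additive nonnegative utilities and any fixed $\varepsilon>0$.

- The ratio $\rho(T)-\varepsilon$ is achieved in deterministic polynomial time without knowing $T$, using $O(\log n)$ error-free comparisons of artificial utility vectors (Theorem 1).
- For each fixed $T$ and unbounded $n$, the ratio $\rho(T)+\varepsilon$ is NP-hard (Theorem 2). The order $\log n$ of the number of queries is also optimal in the worst case (Proposition 7).
- The phenomenon does not depend on the Gini model. In expected quasi-polynomial time one can list knapsacks that Lorenz-dominate, up to $\varepsilon$, every feasible utility distribution multiplied by $P$ (Theorem 3). Doing better is NP-hard (Proposition 6). This determines the threshold of every Lorenz-monotone welfare function that is stable in the sense of Section 7.

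Section 2 defines the problem and Section 3 discusses earlier work. Section 4 introduces the linear program behind our algorithms. Section 5 turns it into an interactive procedure, which Section 6 shows to be optimal. Section 7 treats other welfare functions.

## 2 The Fair Multiagent Knapsack Problem

An instance has $n\ge2$ agents, $p$ items and a capacity $W$. Item $k$ has a positive integer weight $w_k\le W$ and an integer utility $u_k^i\ge0$ for agent $i$. We write $M\ge1$ for the largest utility and $N$ for the size of the instance in bits. A set $S$ of items is *feasible* if its weight is at most $W$. It gives agent $i$ the utility $x_i(S)=\sum_{k\in S}u_k^i$. We denote by $X_S$ the utility of a uniformly random agent.

All random variables below are nonnegative and have finite mean. The factors of a product are independent. We write $B_s$ for a Bernoulli variable of mean $s$, and $\mathrm{Poi}(\lambda)$ for a Poisson variable of mean $\lambda$.

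**Gini functions.** A *Gini function* is a continuous convex map $T:[0,1]\to[0,1]$ with $T(0)=0$ and $T(1)=1$. For each $n$ it generates the weights

$$\alpha_i=T\Big(\frac{n-i+1}{n}\Big)-T\Big(\frac{n-i}{n}\Big).$$

Every nonnegative nonincreasing weight vector of sum 1 arises in this way, by linear interpolation. Summation by parts gives the representation of Yaari (1987):

$$f_\alpha(x(S))=G_T(X_S),\qquad\text{where}\quad G_T(X)=\int_0^\infty T(\Pr[X>t])\,dt.$$

Let OPT be the maximum of $G_T(X_S)$ over feasible sets. A feasible set is *$c$-optimal* if its value is at least $c\cdot\mathrm{OPT}$. For $T(s)=s^2$, the value $G_T(X)$ is the classical Gini welfare: the mean times one minus the Gini coefficient.

**Example 1.** *Take $T(s)=s^2$, unit weights and $W=1$. Item $k\le n$ gives $2n$ to agent $k$ and nothing to the others. Item $n+1$ gives 1 to everybody. This common item is worth 1, while each private item is worth $2/n$. Yet the utilitarian solution is a private item, and the continuous relaxation of the problem puts mass $1/n$ on each private item and none on the common one. Both approaches lose a factor $n/2$. The objective is not submodular either, since $j$ private items together are worth $2j^2/n$.*

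**Dominance.** Put

$$H_X(t)=\mathbb E\min(X,t)=\int_0^t\Pr[X>\tau]\,d\tau,$$

and write $X\succeq Y$ if $H_X(t)\ge H_Y(t)$ for all $t\ge0$. Equivalently, $\mathbb E\phi(X)\ge\mathbb E\phi(Y)$ for every concave nondecreasing $\phi$ (Shaked and Shanthikumar 2007, Section 4.A). By conditioning, this relation is preserved by mixtures and by adding or multiplying by an independent variable.

On utility vectors, $\succeq$ is generalized Lorenz dominance, the order generated by permutations, Pareto improvements and Pigou–Dalton transfers (Shorrocks 1983). Note that $H_{B_sX}=sH_X$, and that $X\succeq XP$ by Jensen's inequality.

We call a function of distributions *monotone* if it respects $\succeq$. We call it *mixture-convex* if its value on a mixture is at most the corresponding average of its values.

**Proposition 1.** *Let $T$ be a Gini function.*

*(a) $G_T$ is monotone and mixture-convex.*

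*(b) If $X$ takes finitely many values and $\delta\in[0,1]$, then $G_T(B_{1-\delta}XP)\ge(\rho(T)-e\delta)\,G_T(X)$.*

*(c) $\rho(T)\le1$, and $T(2s/3)\ge\rho(T)\,T(s)/2$ for all $s\in[0,1]$.*

*Proof.* (a) Let $\nu$ be the measure on $[0,1)$ such that $\nu([0,r])$ is the right derivative of $T$ at $r$. Then $T(s)=\int(s-r)_+\,\nu(dr)$. Since $\Pr[X>t]$ is nonincreasing in $t$, Tonelli's theorem gives

$$G_T(X)=\int\sup_{t\ge0}\big(H_X(t)-rt\big)\,\nu(dr).\tag{2}$$

Both properties follow, because $H_X(t)$ is linear in the distribution of $X$.

(b) Suppose first that $X$ is the indicator of an event of probability $s>0$. By convexity, the slopes of $T$ on $[0,\pi_1s]$ are at most $T(s)/(s-\pi_1s)=eT(s)/s$. Since $\sum_k\pi_k=1$,

$$G_T(B_{1-\delta}XP)=\sum_kT((1-\delta)s\pi_k)\ge\sum_kT(s\pi_k)-e\delta T(s)\ge(\rho(T)-e\delta)\,T(s).$$

In general, write $X=\sum_jc_j\mathbf 1_{E_j}$ with $c_j>0$ and nested events $E_j$, so that $G_T(X)=\sum_jc_jT(\Pr[E_j])$. Formula (2) and the inequality $\min(Y+Z,t+t')\ge\min(Y,t)+\min(Z,t')$ give $G_T(Y+Z)\ge G_T(Y)+G_T(Z)$ for any joint distribution of $Y$ and $Z$. As $G_T$ is positively homogeneous, summing the bounds for the indicators proves the claim.

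(c) Convexity gives $T(\lambda s)\le\lambda T(s)$ for $\lambda\in[0,1]$, hence $\rho(T)\le1$. Since every $\pi_k<2/3$, it also gives $\rho(T)T(s)\le\sum_kT(s\pi_k)\le\frac32T(2s/3)$. □

Part (b) with $\delta=0$ shows that $\rho(T)$ is the infimum of $G_T(XP)/G_T(X)$ over finitely valued $X$ of positive welfare.

**Example 2.** *Formula (1) gives the following values, rounded to three decimals.*

| Welfare | $T(s)$ | $\rho(T)$ |
|---|---|---|
| mean | $s$ | 1 |
| mean × (1 − Gini/2) | $(s+s^2)/2$ | 0.738 |
| mean × (1 − Gini) | $s^2$ | 0.476 |
| expected minimum over three independent random agents | $s^3$ | 0.272 |
| mean of the poorest half | $(2s-1)_+$ | 0 |

## 3 Related Work

One line of work concerns fair combinatorial optimization. GSFs are usually optimized through the linearization of Ogryczak and Śliwiński (2003), of which (2) is a distributional form. Nguyen and Weng (2018) give a primal-dual method, and Gilbert and Spanjaard (2018) study approximation for stable marriages. For the MKP, Fluschnik et al. (2019) observe that several submodular objectives admit the ratio $1-1/e$. Skowron, Faliszewski, and Lang (2016) apply ordered weights to the items of each agent, whereas we apply them across agents.

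The closest results concern concave coverage. The task there is to maximize $\sum_i\phi(x_i(S))$ for a known concave $\phi$, with 0/1 utilities and a cardinality or matroid constraint. Following Barman et al. (2020) and Dudycz et al. (2020), Barman, Fawzi, and Fermé (2021) achieve the ratio $\min_{j\ge1}\mathbb E\phi(\mathrm{Poi}(j))/\phi(j)$ and prove it optimal for sublinear $\phi$. We take from these papers the comparison of Bernoulli and Poisson variables. Our hardness proof adapts their reduction, which goes back to Feige (1998). Their algorithm rounds the natural relaxation, which fails on Example 1. Our main new tool is a relaxation that controls the whole utility distribution (Proposition 2). It handles nonseparable objectives and arbitrary additive utilities.

We also use pipage rounding (Ageev and Sviridenko 2004) and the enumeration of rounded monotone sequences, as in Chakrabarty and Swamy (2019). Section 7 guesses the items of large marginal value, following Chekuri, Vondrák, and Zenklusen (2010). Gupta, Moondra, and Singh (2023) study lists of solutions that serve many fairness criteria, for cost minimization. Proposition 7 is a welfare analogue of their lower bounds on list size.

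A last line of work concerns elicitation. Bourdache and Perny (2019) build on minimax regret (Boutilier et al. 2006). Like their strategy S2, our questionnaire uses artificial utility vectors. Cohen-Addad et al. (2025) allow only comparisons of feasible solutions, for linear objectives.

## 4 A Relaxation for Prescribed Utility Distributions

We guess the utility distribution of a good solution, and let a linear program decide which agents receive which utilities. Let $V$ be a *target*: a variable that takes finitely many positive values $v_j$ with probabilities $q_j$, and is 0 otherwise. The system $\mathrm{LP}(V)$ has variables $z_k\in[0,1]$, $y_{ij}\ge0$ and $z_{ijk}\ge0$:

$$\begin{cases}
\sum_kw_kz_k\le W\\
\sum_jy_{ij}\le1&\forall i\\
\sum_iy_{ij}=nq_j&\forall j\\
\sum_jz_{ijk}\le z_k&\forall i,k\\
\sum_k\min(u_k^i,v_j)\,z_{ijk}\ge v_jy_{ij}&\forall i,j.
\end{cases}$$

Here $y_{ij}$ is the extent to which agent $i$ is assigned level $v_j$, and $z_{ijk}$ is the part of item $k$ that she uses to reach it. Truncating at $v_j$ prevents a small chance of a large utility from counting as a sure moderate utility. This is what went wrong in Example 1.

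For $z\in[0,1]^p$, let $R(z)$ contain each item $k$ independently with probability $z_k$. Let $X_z$ be the utility that $R(z)$ gives to an independent, uniformly random agent.

**Proposition 2.** *(a) If $S^*$ is feasible and $\Pr[X_{S^*}>t]\ge\Pr[V>t]$ for all $t$, then $\mathrm{LP}(V)$ has a solution in which $z$ is the indicator vector of $S^*$.*

*(b) Every solution of $\mathrm{LP}(V)$ satisfies $X_z\succeq VP$.*

*Proof.* (a) Couple $V$ with a uniformly random agent $I$ so that $V\le x_I(S^*)$. Put $y_{ij}=\Pr[V=v_j\mid I=i]$ and $z_{ijk}=y_{ij}z_k$. If $y_{ij}>0$, then $x_i(S^*)\ge v_j$, and hence $\sum_{k\in S^*}\min(u_k^i,v_j)\ge v_j$. The other constraints are immediate.

(b) We use three relations:

$$B_\lambda\succeq\mathrm{Poi}(\lambda)\qquad(0\le\lambda\le1),\tag{3}$$

$$a\,\mathrm{Poi}(\lambda)\succeq v\,\mathrm{Poi}(\lambda a/v)\qquad(0\le a\le v,\ v>0),\tag{4}$$

$$Y_1+\dots+Y_m\succeq mY_1\qquad(Y_1,\dots,Y_m\text{ i.i.d.}).\tag{5}$$

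To check them, let $\phi$ be concave. For (3), use $\phi(j)\le\phi(0)+j(\phi(1)-\phi(0))$ for integers $j\ge0$. For (4), keep each of $\mathrm{Poi}(\lambda)$ points with probability $a/v$, and apply Jensen's inequality conditionally on the initial number of points. For (5), use $\phi(\sum_rY_r)\ge\frac1m\sum_r\phi(mY_r)$.

Now fix an agent $i$. In each sum below the Poisson variables are independent. By (3), the fourth constraint, (4) and the fifth constraint,

$$\begin{aligned}
x_i(R(z))&\succeq\sum_ku_k^i\,\mathrm{Poi}(z_k)\succeq\sum_{j,k}\min(u_k^i,v_j)\,\mathrm{Poi}(z_{ijk})\\
&\succeq\sum_jv_j\,\mathrm{Poi}\Big(\sum_k\frac{\min(u_k^i,v_j)}{v_j}z_{ijk}\Big)\succeq\sum_jv_j\,\mathrm{Poi}(y_{ij}).
\end{aligned}$$

Let $V_i$ equal $v_j$ with probability $y_{ij}$, and 0 otherwise. This is well defined by the second constraint. By Poisson splitting, the last sum is distributed as a sum of $P$ independent copies of $V_i$. Applying (5) conditionally on $P$ gives $x_i(R(z))\succeq V_iP$. Finally, the third constraint says that the uniform mixture of the $V_i$ is distributed as $V$. Mixing over $i$ gives $X_z\succeq VP$. □

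**A family of targets.** Let $\eta=1/h$ for an integer $h\ge4$, let $\theta\in[0,1]$, and put $\bar\theta=\max(\theta,1/n)$. The *admissible values* are 0 and the powers $(1-\eta)^{-a}\le pM$ with $a\in\mathbb N$. The *admissible probabilities* are 0 and the powers $(1-\eta)^b\ge(1-\eta)\bar\theta$ with $b\in\mathbb N$. The numbers of positive admissible values and probabilities are respectively

$$J=O(h\log(2pM)),\qquad L=O(h\log(2/\bar\theta)).$$

Let $\mathcal V(\eta,\theta)$ consist of the targets whose values and tail probabilities are all admissible. Each has at most $L$ positive values. Each is described by a nonincreasing map from the positive admissible values to the admissible probabilities, so

$$|\mathcal V(\eta,\theta)|\le\binom{J+L}{L}\le\min\{2^{J+L},(J+1)^L\}.\tag{6}$$

**Proposition 3.** *For every set $S^*$ there is a target $V\in\mathcal V(\eta,\theta)$ such that, for all $t\ge0$,*

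$$\Pr[V>t]\le\Pr[X_{S^*}>t]\qquad\text{and}\qquad H_{VP}(t)\ge(1-\eta)^2H_{X_{S^*}P}(t)-\theta t.$$

*Proof.* Round $X_{S^*}$ down to admissible values, obtaining $X'\ge(1-\eta)X_{S^*}$. Round the tail probabilities of $X'$ down to admissible probabilities, obtaining $V$. The first inequality is clear.

Rounding multiplies a probability of at least $\bar\theta$ by at least $1-\eta$. A smaller tail probability of $X'$ is at most $\theta$, since it is a multiple of $1/n$. Thus $\Pr[V>t]\ge(1-\eta)\Pr[X'>t]-\theta$. By conditioning on $P$, the same inequality holds for $VP$ and $X'P$. Integrate it and use $H_{X'P}\ge(1-\eta)H_{X_{S^*}P}$. □

## 5 An Interactive Approximation Algorithm

**Rounding.** Suppose that $z_k$ and $z_l$ are both fractional. Adding $\tau/w_k$ to $z_k$ and subtracting $\tau/w_l$ from $z_l$ preserves the total weight. As $\tau$ varies, this describes a segment in $[0,1]^p$. Its endpoints $z'$ and $z''$ each have fewer fractional coordinates than $z$, and $z=\lambda z'+(1-\lambda)z''$ for some $\lambda\in(0,1)$. A *pipage step* replaces $z$ by one of these endpoints.

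If $g$ is submodular, then $\mathbb Eg(R(z))$ is multilinear in $z$ and has nonpositive mixed second derivatives. It is therefore convex on the segment:

$$\lambda\,\mathbb Eg(R(z'))+(1-\lambda)\,\mathbb Eg(R(z''))\ge\mathbb Eg(R(z)).\tag{7}$$

For each $t$, the function $S\mapsto H_{X_S}(t)$ is nondecreasing and submodular. Hence the mixture of $X_{z'}$ and $X_{z''}$ with coefficients $\lambda$ and $1-\lambda$ dominates $X_z$. It follows that every monotone, mixture-convex function of $X_z$ is at least as large at one of the endpoints as at $z$. We can thus round for $G_T$, although it is not submodular.

**Algorithm 1** (input: an instance, a function $F$ of distributions, and $\eta=1/h$ with $h\ge4$)

1. Let $\mathcal C$ contain all feasible sets of at most $h$ items.
2. For each $V\in\mathcal V(\eta,0)$ and each feasible set $D$ of $h$ items:
   - Find a solution of $\mathrm{LP}(V)$ with $z_k=1$ for $k\in D$, and $z_k=0$ for every $k\notin D$ heavier than the lightest item of $D$. If there is none, skip this pair.
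   - While $z$ has two fractional coordinates, make a pipage step to the endpoint with the larger value of $F(B_{1-\eta}X_z)$.
   - Let $U=\{k:z_k>0\}$. Add $U\setminus\{k\}$ to $\mathcal C$ for every $k\in D$.
3. Return a set $S\in\mathcal C$ maximizing $F(X_S)$.

**Proposition 4.** *Let $F$ be monotone, mixture-convex, and computable in polynomial time on explicitly given finite distributions. Algorithm 1 runs in time $N^{O(1)}(npM)^{O(h)}$. It returns a feasible set $S$ such that, for every feasible $S^*$,*

$$F(X_S)\ge F(B_{1-3\eta}X_{S^*}P).$$

*Proof.* The distribution of $X_z$ can be computed by convolution in time polynomial in $N$ and $M$. Pipage steps only add and subtract integers and the numbers $w_kz_k$, so encoding lengths stay polynomial. The time bound now follows from (6).

After the pipage steps, at most one item is fractional, and it is no heavier than any item of $D$. Hence every set $U\setminus\{k\}$ with $k\in D$ is feasible.

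If $|S^*|\le h$, then $S^*\in\mathcal C$, and the claim follows from $X_{S^*}\succeq X_{S^*}P$. Otherwise, let $D$ consist of the $h$ heaviest items of $S^*$, and let $V$ be given by Proposition 3. By Proposition 2(a), this pair is not skipped. By Proposition 2(b), the solution found satisfies

$$B_{1-\eta}X_z\succeq B_{1-\eta}VP\succeq B_{1-3\eta}X_{S^*}P.$$

The map $X\mapsto F(B_{1-\eta}X)$ is monotone and mixture-convex. Its value therefore does not decrease during the pipage steps, nor when the last fractional coordinate is raised to 1. Thus $F(B_{1-\eta}X_U)\ge F(B_{1-3\eta}X_{S^*}P)$.

Finally, for $g(S)=H_{X_S}(t)$, submodularity gives

$$\sum_{k\in D}\big(g(U)-g(U\setminus\{k\})\big)\le g(U)-g(U\setminus D)\le g(U).$$

So the uniform mixture of the $h$ variables $X_{U\setminus\{k\}}$ dominates $B_{1-\eta}X_U$. One of them therefore has $F$-value at least $F(B_{1-\eta}X_U)$. □

**Elicitation.** We assume that the DM compares vectors according to $f_\alpha$, breaking ties arbitrarily. Query $Q(j,c)$ asks whether she prefers giving 1 to $j$ agents and 0 to the others, or giving $c$ to everybody. It compares $T(j/n)$ with $c$. Put

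$$\kappa=(\eta/2)^{\lceil\log_{3/2}n\rceil},\qquad\gamma=\eta^2/12.$$

**Algorithm 2**

1. Set $j\leftarrow1$, $c\leftarrow\kappa$, $b_0\leftarrow0$ and $b_n\leftarrow1$.
2. While $j<n$:
   - While $c<1$ and the DM chooses the first option in $Q(j,c)$, set $c\leftarrow(1+\eta/3)c$.
   - Let $j'=j+\lceil\gamma\min(j,n-j)\rceil$. Set $b_l\leftarrow(1+\eta/3)c$ for $j\le l<j'$, and then set $j\leftarrow j'$.
3. Return the greatest convex function $\hat T$ on $[0,1]$ with $\hat T(l/n)\le b_l$ for all $l$.

**Proposition 5.** *Algorithm 2 asks $O(h^2\log n)$ queries and returns a piecewise linear Gini function. If $\rho(T)\ge\eta$, then $T(1/n)\ge\kappa$, $\hat T\ge T$ on $[0,1]$, and $\hat T(l/n)\le(1+\eta)T(l/n)$ for $l=0,\dots,n$.*

*Proof.* Each outer iteration multiplies $j$ by at least $1+\gamma$, or $n-j$ by at most $1-\gamma$. There are thus $O(h^2\log n)$ of them. Since $c$ is never reset, it increases $O(h\log(1/\kappa))=O(h^2\log n)$ times in total. The lower convex envelope $\hat T$ is a piecewise linear Gini function, because $b_0=0$, $b_n=1$ and all $b_l\ge0$.

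Assume $\rho(T)\ge\eta$. Iterating Proposition 1(c) gives $T(1/n)\ge\kappa$. When the inner loop ends, we therefore have

$$T(j/n)\le c\le(1+\eta/3)\,T(j/n).$$

For the upper bound, either $c=\kappa$, or the last increase of $c$ followed an answer at a rank no larger than $j$.

Put $s=j/n$ and $d=\min(s,1-s)/2$. Since $2(s+d)/3\le s$, Proposition 1(c) gives $T(s+d)\le2T(s)/\eta$. For $j\le l<j'$ we have $l/n\le s+2\gamma d$, so convexity gives

$$T(l/n)\le T(s)+2\gamma\,T(s+d)\le(1+\eta/3)\,T(s).$$

Hence $T(l/n)\le b_l\le(1+\eta/3)^2T(l/n)\le(1+\eta)T(l/n)$. As $T$ is convex and lies below the points $(l/n,b_l)$, we also have $\hat T\ge T$. □

**Theorem 1.** *Fix $\varepsilon\in(0,1)$. There is a deterministic polynomial-time procedure with the following guarantee, for every instance and every DM who answers correctly according to an unknown Gini function $T$. It asks $O(\varepsilon^{-2}\log n)$ queries of the form $Q(j,c)$ and returns a $(\rho(T)-\varepsilon)$-optimal knapsack.*

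*Proof.* Take $h=\lceil11/\varepsilon\rceil$ and run Algorithm 2. Put $\Delta=\eta\kappa M/p$ and replace each utility $u$ by $\lfloor u/\Delta\rfloor$. Write $\hat X_S$ for the resulting utility distributions. The new utilities are at most $p/(\eta\kappa)$, which is polynomial in $n$ and $p$ for fixed $\varepsilon$. Algorithm 1 with $F=G_{\hat T}$ therefore runs in polynomial time on the new instance. Let $S$ be its output.

There is nothing more to prove if $\rho(T)<\varepsilon$, so assume $\rho(T)\ge\varepsilon\ge11\eta$. Let $S^*$ be optimal for the original instance. Every single item is feasible, so $\mathrm{OPT}\ge T(1/n)M\ge\kappa M$. Rounding costs each agent at most $p\Delta\le\eta\,\mathrm{OPT}$, and the weights $\alpha_i$ sum to 1. Thus $\Delta\,G_T(\hat X_{S^*})\ge(1-\eta)\mathrm{OPT}$. Propositions 5, 4 and 1(b) now give

$$\begin{aligned}
(1+\eta)\,G_T(X_S)&\ge\Delta\,G_{\hat T}(\hat X_S)\ge\Delta\,G_{\hat T}(B_{1-3\eta}\hat X_{S^*}P)\\
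&\ge\Delta\,G_T(B_{1-3\eta}\hat X_{S^*}P)\ge(\rho(T)-3e\eta)(1-\eta)\,\mathrm{OPT}.
\end{aligned}$$

The ratio is at least $\rho(T)-(3e+2)\eta\ge\rho(T)-\varepsilon$. □

If $\alpha$ is part of the input, the procedure can answer its own queries.

## 6 Matching Lower Bounds

**Computation time.** We use the following form of Label Cover (Barman, Fawzi, and Fermé 2021, Proposition 3.2 of the arXiv version). An instance is a regular $h$-uniform hypergraph, with a map $\mu_{C,a}:\Sigma\to\Gamma$ for each edge $C$ and each vertex $a\in C$. A labeling gives every vertex $a$ a label $\sigma_a\in\Sigma$, and so gives every edge $C$ the $h$ images $\mu_{C,a}(\sigma_a)$. For all fixed $h\ge2$ and $\delta>0$, there is a constant size $|\Gamma|$ for which it is NP-hard to distinguish two cases:

- some labeling makes the $h$ images equal on every edge;
- under every labeling, at most a fraction $\delta$ of the edges have two equal images.

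**Proposition 6.** *Fix $\varepsilon>0$ and a nonzero vector of nonnegative integers. Let $V$ be a uniformly random entry of this vector. It is NP-hard to distinguish between unit-weight instances of the following two kinds:*

*(Yes) some feasible $S$ has $X_S$ distributed as $V$;*

*(No) every feasible $S$ has $H_{X_S}\le(1+\varepsilon)H_{VP}$.*

*All nonzero utilities in these instances are entries of the vector.*

*Proof.* We first treat $V=1$. Let $h$ be a large constant, chosen below, and let $\delta=h^{-5}$. The items are the pairs $(a,\sigma)$ of a vertex and a label, and $W$ is the number of vertices. There is one agent $(C,\chi)$ for each edge $C$ and each map $\chi:\Gamma\to C$. She has utility 1 for $(a,\sigma)$ if $a\in C$ and $\chi(\mu_{C,a}(\sigma))=a$, and utility 0 otherwise. The construction has polynomial size.

In the first case of Label Cover, select the items $(a,\sigma_a)$. If $r$ is the common image on $C$, then agent $(C,\chi)$ benefits only from the item of vertex $\chi(r)$. Every agent has utility exactly 1.

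In the second case, let $S$ be feasible. Let $m_C$ be the number of selected items whose vertex lies in $C$. By regularity, the average of $m_C$ over the edges is at most $h$. The agents of $C$ have mean utility $m_C/h$, so $\mathbb EX_S\le1$.

Call $C$ *bad* if $m_C>h^2$, or if two selected items at distinct vertices of $C$ have the same image. At most a fraction $1/h$ of the edges have $m_C>h^2$. Give each vertex an independent uniform label among its selected ones, or any label if it has none. Each remaining bad edge then has two equal images with probability at least $h^{-4}$. These edges therefore form a fraction at most $\delta h^4=1/h$. In total, at most a fraction $2/h$ of the edges are bad.

Suppose that $C$ is not bad, and let $n_r$ count its selected items with image $r$. These items all have the same vertex. For uniform $\chi$, the utility of $(C,\chi)$ is thus $\sum_rn_rY_r$, where the $Y_r$ are independent Bernoulli variables of mean $1/h$. By (5), it is dominated by the binomial variable $\mathrm{Bin}(m_C,1/h)$.

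For fixed $t$, the function $m\mapsto H_{\mathrm{Bin}(m,1/h)}(t)$ has nonnegative, nonincreasing increments. Moreover, $\mathrm{Bin}(h,1/h)$ is within total variation distance $1/h$ of $P$ (Le Cam 1960). Jensen's inequality over the edges gives

$$H_{X_S}(t)\le H_{\mathrm{Bin}(h,1/h)}(t)+2t/h\le H_P(t)+3t/h.$$

Choose $t_0$ with $(1+\varepsilon)H_P(t_0)\ge1$, and then $h\ge3t_0/(\varepsilon H_P(t_0))$. For $t\le t_0$, concavity of $H_P$ gives $3t/h\le\varepsilon H_P(t)$. For $t\ge t_0$, we have $H_{X_S}(t)\le1\le(1+\varepsilon)H_P(t)$. This proves the claim for $V=1$.

For general $V$, replace each agent by one copy per entry of the vector, multiplying her utilities by that entry. This replaces $X_S$ by $VX_S$. The bound carries over because $H_{vX}(t)=vH_X(t/v)$ for $v>0$. □

**Theorem 2.** *Fix a Gini function $T$ and $\varepsilon>0$ with $\rho(T)+\varepsilon\le1$. When $n$ is part of the input, approximating OPT within the ratio $\rho(T)+\varepsilon$ is NP-hard, even with unit weights and utilities in $\{0,1\}$.*

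*Proof.* The function $s\mapsto\sum_kT(s\pi_k)$ is continuous, since its terms are continuous and bounded by $\pi_k$. There are therefore a rational $s$ and a number $s'$ with $0<s<s'\le1$ such that

$$\sum_kT(s'\pi_k)<(\rho(T)+\varepsilon)\,T(s).$$

Apply Proposition 6 to $V=B_s$, with $s'/s$ in place of $1+\varepsilon$. In the Yes case, $\mathrm{OPT}\ge T(s)$. In the No case, $B_{s'}P\succeq X_S$ for all feasible $S$, so $\mathrm{OPT}\le\sum_kT(s'\pi_k)$. □

**Corollary 1.** *Assume $\mathrm P\ne\mathrm{NP}$ and fix a Gini function $T$. The problem has a polynomial-time constant-factor approximation if and only if there is $c>0$ with $T(s/2)\ge c\,T(s)$ for all $s$. It has a polynomial-time approximation scheme if and only if $T(s)=s$ for all $s$.*

*Proof.* The stated condition implies $\rho(T)\ge c$, because $\pi_1>1/2$. Conversely, applying Proposition 1(c) twice gives the condition with $c=\rho(T)^2/4$. Next, $\rho(T)=1$ forces $T(\pi_1)=\pi_1$, by taking $s=1$ in (1). By convexity $T$ is then the identity, for which indeed $\rho(T)=1$. Theorems 1 and 2 conclude. □

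**Number of queries.** The logarithm in Theorem 1 cannot be avoided, even with unlimited computation and a much weaker guarantee.

**Proposition 7.** *Fix $c\in(0,1]$. For every large $n$ there is an instance with $n$ agents and at most $n$ items that has the following property. Any procedure that finds a $c$-optimal knapsack with probability at least $1/2$, for every $T$ with $\rho(T)\ge0.47$, asks $\Omega(\log n)$ yes/no questions in the worst case.*

*Proof.* Fix integers $b>1+8/c$ and $a\ge4^{2/c}$. Let $m$ be the largest integer with $b^{2m}\le n$, and let $r=\lfloor m/a\rfloor=\Omega(\log n)$.

Take $r$ disjoint blocks of size $a$ in $\{1,\dots,m\}$, and consider the $a^r$ sets formed by choosing one element in each block. Each of them shares more than $cr/2$ elements with at most $2^ra^{r-cr/2}$ such sets. Greedy selection thus gives a family $\mathcal F$ of at least $(a^{c/2}/2)^r\ge2^r$ sets whose pairwise intersections have size at most $cr/2$.

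Create one item of weight 1 for each $\tau\in\mathcal F$, and set $W=1$. There are at most $2^m\le n$ items. Item $\tau$ gives agent $i$ the utility $\sum_{l\in\tau:\ i\le b^{2l}}b^{3(m-l)}$.

The function $\psi(y)=y^2/(1+y)$ is convex on $[0,\infty)$ and satisfies $\psi(\lambda y)\ge\lambda^2\psi(y)$ for $\lambda\in[0,1]$. For $\sigma\in\mathcal F$, let $T_\sigma$ be the Gini function proportional to $\sum_{j\in\sigma}b^{3j}\psi(ns/b^{2j})$. Then $\rho(T_\sigma)\ge\sum_k\pi_k^2>0.47$. Up to a factor depending only on $\sigma$, the value of item $\tau$ under $T_\sigma$ is

$$\sum_{j\in\sigma}\sum_{l\in\tau}b^{3(j-l)}\psi(b^{2(l-j)})=\sum_{j\in\sigma}\sum_{l\in\tau}\frac1{b^{j-l}+b^{l-j}}.$$

This is at least $r/2$ for $\tau=\sigma$. For $\tau\ne\sigma$ it is at most $cr/4+2r/(b-1)<cr/2$. So item $\sigma$ is the only $c$-optimal solution for $T_\sigma$.

Once its random bits are fixed, a procedure asking at most $q$ questions has at most $2^q$ possible outputs. It succeeds with probability at most $2^{q-r}$ for uniform $\sigma$. Hence $q\ge r-1$. □

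## 7 Beyond Gini Functions

Propositions 2 and 6 do not refer to any welfare function. We now give a rounding method that does not use one either. It produces a list of feasible knapsacks from which the DM can choose.

**Theorem 3.** *Let $\varepsilon\in(0,1)$ and $\theta\in[0,1]$, and put $\ell=\log_2(2/\max(\theta,1/n))$. A randomized algorithm with expected running time $N^{\mathrm{poly}(\ell/\varepsilon)}$ always returns a list of feasible sets with the following property. For every feasible $S^*$, some $S$ in the list satisfies*

$$H_{X_S}(t)\ge(1-\varepsilon)\,H_{X_{S^*}P}(t)-\theta t\qquad\text{for all }t\ge0.$$

*For fixed $\varepsilon$ and $\theta=0$, the time is quasi-polynomial. For fixed $\varepsilon$ and fixed $\theta>0$, it is polynomial, and the length of the list is at most polylogarithmic in $pM$, independently of $n$.*

*Proof.* Let $h=\lceil4/\varepsilon\rceil$ and $\eta=1/h$. We first replace $P$ by a finitely valued variable. Let $P'$ take values in $\{0,\dots,h\}$, with rational tail probabilities $\Pr[P'\ge k]\in[(1-\eta/2)\pi_k,\pi_k]$ for $1\le k\le h$. Since $\mathbb E(P-h)_+\le\mathbb EP^2/(4h)=\eta/2$, we have $(1-\eta)H_P\le H_{P'}\le H_P$.

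The list contains at most one set for each $V\in\mathcal V(\eta,\theta)$. For $V=0$ it contains the empty set. Otherwise, let $\Theta$ be the set of positive values of $VP'$, and let $m=|\Theta|\le hL$. For $t\in\Theta$, define the nondecreasing submodular function

$$g_t(S)=H_{X_S}(t)/H_{VP'}(t).$$

Call a feasible set $S$ *good* if $g_t(S)\ge1-\eta$ for all $t\in\Theta$. The function $H_{VP'}$ is linear between consecutive points of $\Theta\cup\{0\}$ and constant after the last one, while $H_{X_S}$ is concave and nondecreasing. A good set therefore satisfies $H_{X_S}\ge(1-\eta)H_{VP'}\ge(1-\eta)^2H_{VP}$ everywhere. As $(1-\eta)^4\ge1-\varepsilon$, it suffices to find a good set for each target that Proposition 3 assigns to a feasible $S^*$.

*The search.* Put $\beta=(\eta/(4m))^2$. Given a set $D$, call $t\in\Theta$ *open* if $g_t(D)<1$. Call an item $k\notin D$ *large* if $g_t(D\cup\{k\})-g_t(D)>\beta$ for some open $t$. For every $D$ of size at most $m\lceil1/\beta\rceil$, look for a solution of $\mathrm{LP}(V)$ with $z=1$ on $D$ and $z=0$ on the large items.

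This succeeds when $V$ is assigned to a feasible $S^*$. To see this, start from $D=\emptyset$ and add items of $S^*$ one at a time, as long as one is large for the current $D$. Each $t$ causes at most $\lceil1/\beta\rceil$ additions before it ceases to be open. At the end no item of $S^*$ is large, and Proposition 2(a) applies.

*The rounding.* Take any $D$ and $z$ found in this way. Perform random pipage steps, choosing the endpoints with the probabilities in (7), until at most one coordinate is fractional. Set that coordinate to 0. This gives a feasible set $S$. We claim that it is good with probability at least $1/2$.

For an open $t$, put $Z=g_t(R(z))$, and put $Z_k=g_t(R(z)\setminus\{k\})$ for $k\notin D$. Proposition 2(b) gives $\mathbb EZ\ge1$. Submodularity gives $0\le Z-Z_k\le\beta$ and $\sum_k(Z-Z_k)\le Z$. Since $Z_k$ does not depend on whether $k$ is drawn, the Efron–Stein inequality (Boucheron, Lugosi, and Massart 2013, Theorem 3.1) yields

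$$\operatorname{Var}Z\le\sum_k\mathbb E(Z-Z_k)^2\le\beta\,\mathbb EZ.$$

Hence $\mathbb E(1-Z)_+\le\mathbb E|1-Z/\mathbb EZ|\le\sqrt\beta$. If $t$ is not open, then $g_t\ge1$ on every set containing $D$.

The total shortfall $\Psi(S)=\sum_{t\in\Theta}(1-g_t(S))_+$ thus satisfies $\mathbb E\Psi(R(z))\le m\sqrt\beta$. The function $-\Psi=\sum_t(\min(g_t,1)-1)$ is submodular, so by (7) the pipage steps do not increase this expectation. Dropping the last fractional item, which is neither large nor in $D$, adds at most $m\beta$. Therefore $\mathbb E\Psi(S)\le2m\sqrt\beta=\eta/2$, and Markov's inequality proves the claim.

We repeat the rounding until $S$ is good. The bounds on the time and on the length of the list follow from (6), with $L=O(h\ell)$ and $|D|=O(m^3h^2)$. □

Consider now a nonnegative welfare function $F$, defined on distributions of finite mean and positive on some integer utility vector. Call $F$ *stable* if for every $\varepsilon>0$ there is $\delta>0$ such that $F(B_{1-\delta}X)\ge(1-\varepsilon)F(X)$ for all $X$. In words, taking all utility from a small random fraction of the population costs a small fraction of the welfare. Define

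$$\rho(F)=\inf_V\frac{F(VP)}{F(V)},$$

where $V$ ranges over the distributions of nonnegative integer vectors with $F(V)>0$.

**Corollary 2.** *Fix a monotone stable function $F$ and $\varepsilon>0$.*

*(a) With $\theta=0$ and a small enough constant accuracy, the list of Theorem 3 contains a solution of value at least $\rho(F)-\varepsilon$ times the $F$-optimum.*

*(b) If $\rho(F)+\varepsilon\le1$, approximating the $F$-optimum within this ratio is NP-hard.*

*(c) If $F$ also satisfies the assumptions of Proposition 4 and utilities are polynomially bounded, the ratio $\rho(F)-\varepsilon$ is achieved in deterministic polynomial time.*

*Proof.* Take $\delta$ from the definition of stability. For an optimal $S^*$,

$$F(B_{1-\delta}X_{S^*}P)\ge(1-\varepsilon)\,\rho(F)\,F(X_{S^*}).$$

Since $V\succeq VP$, we have $\rho(F)\le1$. Parts (a) and (c) follow from Theorem 3 and Proposition 4.

For (b), choose $V$ and $\varepsilon'\in(0,1)$ with $F(VP)<(1-\varepsilon')(\rho(F)+\varepsilon)F(V)$. Let $\delta'$ correspond to $\varepsilon'$, and apply Proposition 6 with accuracy $\delta'$. In the Yes case, the optimum is at least $F(V)$. In the No case, every feasible $S$ satisfies $VP\succeq B_{1-\delta'}X_S$, so $(1-\varepsilon')F(X_S)\le F(VP)$. □

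**Example 3.** *For $0<r\le1$, the power mean $(\mathbb EX^r)^{1/r}$ is monotone and stable. Its threshold is $(\mathbb EP^r)^{1/r}$, about $0.598$ for $r=1/2$. Parts (a) and (b) also apply to the minimum of finitely many monotone stable functions, which need not be mixture-convex.*

## 8 Conclusion

We have determined the approximation threshold of the fair multiagent knapsack problem for every Gini function. A single polynomial-time procedure comes within any fixed $\varepsilon$ of it, with a number of queries whose order $\log n$ is optimal. The threshold is the welfare lost by multiplying utilities by a Poisson variable, and the same holds for all monotone stable welfare functions if quasi-polynomial time is allowed.

We have not shown that polynomial time suffices for this whole class, and the case $\theta=0$ of Theorem 3 is the natural place to look for such an improvement. The exponents of our algorithms also grow quickly as $\varepsilon$ decreases, and we make no claim about their practical speed. Finally, the proof of Proposition 2(b) does not use the capacity constraint. The same relaxation may therefore help with other fair optimization problems, such as the allocation of indivisible goods, where the thresholds could be different.
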